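# Consistency of Learning a Two-Variable Bayesian Network When the Quantization Is Fitted to the Data: The Minimal Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given $n$ independent examples of two real random variables, we quantize each variable into intervals and draw an edge if it shortens the description length under at least one quantization. The number and widths of the intervals are unrestricted, and nothing is charged for the cut points. We prove that if the "$\log n$" term of the penalty is replaced by $\log n+\kappa\log\log n$, the decision is weakly consistent for every distribution when $\kappa>3/2$, and strongly consistent when $\kappa>7/2$. Both constants are sharp for every independent pair without atoms. Thus the Hannan–Quinn principle, which holds for a fixed quantization, fails for a fitted one, and even BIC draws a false edge for such a pair with probability tending to one. On the other hand, a correction of order $\log\log n$ to BIC pays for the entire search.

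**Keywords:** consistency; minimum description length; quantization; mutual information; law of the iterated logarithm; Bayesian network

## 1. Introduction

This paper asks how small the penalty in a description length can be when the quantization of continuous variables is learned together with the network.

Suppose first that $X$ and $Y$ take $\alpha$ and $\beta$ values. From $n$ independent examples we compute the empirical mutual information, multiplied by $n$, and call it $I$. An edge between $X$ and $Y$ adds $d=(\alpha-1)(\beta-1)$ parameters, so minimizing the description length omits the edge exactly when

$$I\le \frac d2\,\phi_n . \tag{1}$$

The choice $\phi_n=\log n$ is BIC [2]. Up to a bounded term, it maximizes the posterior probability under the Krichevsky–Trofimov measures [3].

A decision is *weakly consistent* if its error probability tends to zero, and *strongly consistent* if it almost surely errs only finitely often. Suzuki [1] sought the border of consistency and showed that $\phi_n=2(1+\epsilon)\log\log n$ gives strong consistency, in line with the principle of Hannan and Quinn [4]. He proposed to carry this to continuous variables by applying the discrete inequality to every level of a preassigned sequence of quantizations at once.

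The natural next step is to let the data choose the quantization. An $\alpha\times\beta$ *grid* partitions the two axes into $\alpha$ and $\beta$ intervals. Let $M_n(\alpha,\beta)$ be the maximum of $I$ over all such grids, and put

$$\Phi_n:=\max_{\alpha,\beta\ge2}\frac{2M_n(\alpha,\beta)}{(\alpha-1)(\beta-1)} .$$

We decide $X\perp\!\!\!\perp Y$ if (1) holds for every grid, that is, if

$$\Phi_n\le\phi_n . \tag{2}$$

We treat two variables because Sutherland [5] proved that no test of conditional independence given a continuous variable is consistent for all bounded densities. In particular, Theorems 4 and 5 of [1] need further assumptions in that case. For two variables, universally strongly consistent tests exist, for example those of Gretton and Györfi [6], which use preassigned partitions.

Description length methods that fit the quantization usually add a code for the cut points [7,8]. A union bound over grids, which corresponds to such a code, gives $\Phi_n\le(4+o(1))\log n$ in probability under independence. Jiang, Ye and Liu [9] charge an adjustable multiple of $\log n$ per interval when one variable is categorical. Heller *et al*. [10] calibrate $M_n(\alpha,\alpha)$ by permutation. Reshef *et al*. [11] and Lazarsfeld and Johnson [12] study the convergence of normalized maxima of $M_n(\alpha,\beta)/n$.

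The closest precise results concern change points in a single sequence. Yao [13] proved the consistency of Schwarz's criterion for Gaussian data. For such data, the log likelihood ratio maximized over one interval is $\log n+\frac12\log\log n+O_P(1)$, and the decisive intervals have length of order $\log n$ [14,15]. We borrow this picture of short intervals. Here, however, both axes are searched, cells may be nearly empty, the number of cuts is unbounded, and each new example falls between the old ones.

Our contribution is to locate both borders of consistency for (2), including the constants of the $\log\log n$ terms. To our knowledge, neither was known. The main work is to show that, to this precision, no grid of any size needs more penalty per parameter than the best $3\times2$ grid.

Section 2 collects basic facts. Section 3.1 states the results, and Sections 3.2 and 3.3 prove the lower and upper bounds. Section 4 concludes, and the Appendix proves the main estimate.

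## 2. Preliminaries

Logarithms are natural, $L:=\log n$ and $\Lambda:=\log\log n$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $n$ is large. We write $d=(\alpha-1)(\beta-1)$ throughout, so that $\alpha\beta\le4d$ and $\alpha+\beta-2\le2d$.

### 2.1. Empirical Mutual Information of a Grid

Let $F(x,y):=x\log(x/y)-x+y$, with $F(0,0)=0$. Then

$$F(x,y)=\sup_\theta\{\theta x-(e^\theta-1)y\}\ \ge\ (\sqrt x-\sqrt y)^2 . \tag{3}$$

Hence $F$ is convex, positively homogeneous and subadditive. The binary divergence is $\mathrm{kl}(q,s):=F(q,s)+F(1-q,1-s)$.

A grid gives a table $T$ of counts with row sums $r_i$ and column sums $r'_j$, and

$$I(T)=\sum_{i,j}F(T_{ij},\,r_ir'_j/n).$$

Refining a grid cannot decrease $I$. So, when there are no ties, it suffices to consider $\alpha,\beta\le n$ and nonempty rows and columns.

Independent $X,Y$ can be written as nondecreasing functions of independent uniform variables on $[0,1]$. Preimages of intervals are intervals, so $\Phi_n$ is at most its value for the uniform pair. Equality holds almost surely if $X$ and $Y$ have no atoms. After Section 3.1 we therefore assume that $X,Y$ are independent and uniform.

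### 2.2. A Maximal Inequality

The following is Jensen's inequality combined with Doob's $L^2$ inequality, applied $k$ times as in Cairoli [16].

**Lemma 1.** *For $i=1,\dots,k$, let $E^{(i)}_t$ be the conditional expectations with respect to a finite monotone family of $\sigma$-fields. For integrable $\xi$, put $\xi^*:=\max_{t_1,\dots,t_k}E^{(1)}_{t_1}\cdots E^{(k)}_{t_k}\xi$. Then $Eg(\xi^*)^2\le4^kEg(\xi)^2$ for every nonnegative nondecreasing convex $g$. In particular,*

$$P(\xi^*>x)\le4^kE(\xi-x+1)_+^2 .$$

## 3. Contributions

### 3.1. The Two Borders of Consistency

**Theorem 1.** *If $X\perp\!\!\!\perp Y$ and neither variable has atoms, then*

$$\frac{\Phi_n-\log n}{\log\log n}\to\frac32\ \text{ in probability},\qquad \limsup_{n\to\infty}\frac{\Phi_n-\log n}{\log\log n}=\frac72\ \text{ almost surely}.$$

*Both statements also hold for $M_n(3,2)$ in place of $\Phi_n$.*

The constants have a simple informal explanation. There are about $n/L$ disjoint strips holding about $L$ examples each, and a given strip produces $I\ge x$ with probability about $L^{-1/2}e^{-x}$. Each of the three cuts has about $L$ effectively different positions, for a total of $nL^{3/2}e^{-x}$. The examples in a strip change about $L$ times while $n$ doubles, and summing over the doublings costs one more factor $L$.

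**Theorem 2.** *Let $\phi_n=\log n+\kappa\log\log n$.*

1. *For every distribution on $\mathbb R^2$, the decision (2) is weakly consistent if $\kappa>3/2$, and strongly consistent if $\kappa>7/2$.*
2. *Let $X\perp\!\!\!\perp Y$, with neither variable having atoms. If $\kappa<3/2$, the error probability tends to one. If $\kappa<7/2$, the decision almost surely errs infinitely often.*

**Proof.** If $X$ and $Y$ are dependent, some fixed $2\times2$ grid has positive mutual information, so $\liminf\Phi_n/n>0$ almost surely. If they are independent, apply Theorem 1 and the comparison in Section 2.1. □

Part 2 applies to every smaller penalty, including that of Hannan and Quinn. It also applies to the Bayesian rule. For $3\times2$ tables, the Krichevsky–Trofimov log Bayes factor in favor of the edge is $I-\log n+O(1)$, uniformly in the data. Under the assumptions of Theorem 1, the largest such Bayes factor is therefore $(\log n)^{3/2+o(1)}$ in probability, which overrides any fixed prior odds.

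### 3.2. The Lower Bound

Since $\Phi_n\ge M_n(3,2)$, it suffices to bound $M_n(3,2)$ from below. Fix $0<\epsilon<1/4$ and $0<\kappa<4$. For a large integer $N$, write in this subsection

$$L=\log N,\qquad x=L+\kappa\log L,\qquad H=\lfloor L^{1-\epsilon}\rfloor,\qquad w=100L/N .$$

Take $\lfloor1/(3w)\rfloor$ disjoint blocks $(b,b+3w]$ in $[0,1]$. A *candidate* $\theta=(J,n,s)$ in a block consists of

$$J=\Big(b+\frac{iw}H,\ b+2w+\frac{jw}H\Big],\qquad n=N+\Big\lfloor\frac{lN}H\Big\rfloor,\qquad s=\frac14+\frac m{4H},$$

where $i,j,l,m\in\{0,\dots,H-1\}$. Put $S_\theta:=\{t\le n:X_t\in J\}$. Call a block *good* if all its candidates satisfy:

- (i) $50L\le|S_\theta|\le700L$;
- (ii) $S_\theta$ has at least $L^\epsilon$ elements greater than $N/2$;
- (iii) $|S_\theta\triangle S_{\theta'}|\ge L^\epsilon$ whenever $(J,n)\ne(J',n')$.

The mean of $|S_\theta|$ lies in $[100L,600L]$, and the counts in (ii) and (iii) dominate binomial variables of mean at least $50L^\epsilon$. By Chernoff's bound, a block fails to be good with probability at most $e^{-cL^\epsilon}$. By Markov's inequality, at least half the blocks are good, except with probability $2e^{-cL^\epsilon}$. This is summable along $N=4^k$.

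Now condition on all the $X_t$, and keep only candidates in good blocks. Let $q$ be the least multiple of $1/|S_\theta|$ above $s$ with $|S_\theta|\,\mathrm{kl}(q,s)\ge x$. By (i), $s+c\le q\le3/4$ and $|S_\theta|\,\mathrm{kl}(q,s)\le x+C$. Let $A_\theta$ be the event that exactly $q|S_\theta|$ indices $t\in S_\theta$ have $Y_t\le s$. Stirling's formula gives

$$P(A_\theta)\ge cL^{-1/2}e^{-x}. \tag{4}$$

Let $f_\theta$ be the density equal to $q/s$ on $[0,s]$ and to $(1-q)/(1-s)$ on $(s,1]$. On $A_\theta$ we have $\prod_{t\in S_\theta}f_\theta(Y_t)\ge e^x$. Also $\int\sqrt{f_\theta}\le e^{-c}$. Moreover $\int\sqrt{f_\theta f_{\theta'}}\le e^{-c|s-s'|}$, because between $s$ and $s'$ one density is at most $1$ and the other at least $1+c$.

Let $\theta'\ne\theta$ be a candidate for $N'=N$ or for some $N'\ge4N$, and put $L'=\log N'$. Markov's inequality for the geometric mean of the two products gives

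$$P(A_\theta\cap A_{\theta'})\le\exp\{-x-c|S_\theta\triangle S_{\theta'}|-c|s-s'|\,|S_\theta\cap S_{\theta'}|\}\le e^{-x-cL'^\epsilon},$$

where the last step uses (i)–(iii). For each $N'$, at most $700L'^5$ candidates have $S_{\theta'}\cap S_\theta\ne\emptyset$, and the others give events independent of $A_\theta$.

Restrict $N$ either to one large value or to the large powers of $4$. By (4), the sum of $P(A_\theta\cap A_{\theta'})$ over overlapping $\theta'\neq\theta$ with $N'\ge N$ is at most $P(A_\theta)$. Hence every finite sum $\Sigma$ of distinct indicators $1_{A_\theta}$ satisfies

$$\operatorname{Var}\Sigma\le3E\Sigma . \tag{5}$$

When half the blocks are good, (4) shows that the probabilities for one $N$ add up to at least

$$c\,(N/L)H^4L^{-1/2}e^{-x}\ge cL^{5/2-4\epsilon-\kappa}.$$

If $\kappa<7/2-4\epsilon$, the sum over $N=4^k$ diverges. By (5) and Chebyshev's inequality, infinitely many $A_\theta$ then occur almost surely.

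For a single $N$, the candidates with $l=0$, that is, $n=N$, contribute at least $cL^{3/2-3\epsilon-\kappa}$. If $\kappa<3/2-3\epsilon$, one of their events occurs with probability tending to one.

Finally, on $A_\theta$, cut the $X$ axis at the ends of $J$ and the $Y$ axis at $s$. The middle row alone gives $I\ge|S_\theta|\,\mathrm{kl}(q,\hat s)$, where $\hat s$ is the proportion of $Y_1,\dots,Y_n$ not exceeding $s$. Almost surely, $\sup_s|\hat s-s|\le n^{-1/3}$ for large $n$. Thus

$$M_n(3,2)\ge x-1\ge\log n+\kappa\log\log n-2 .$$

As $\epsilon$ is arbitrary, both lower bounds in Theorem 1 follow.

### 3.3. The Upper Bound

The Appendix proves the following estimate for a fixed sample size.

**Proposition 1.** *There is an absolute constant $C$ such that, for large $n$ and all $y\ge1$,*

$$E\Big(\Phi_n-L-\tfrac32\Lambda-C\log\Lambda-y\Big)_+\le Ce^{-y}+CL^{-3}.$$

This gives the upper bound in probability. For the almost sure bound, let $\mathcal E_n$ be the $\sigma$-field generated by the unordered first $n$ examples and by all later examples. These $\sigma$-fields decrease. We claim that

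$$E[\Phi_m\mid\mathcal E_n]\ge\frac mn\Phi_n-4\qquad(m\le n). \tag{6}$$

Given $\mathcal E_n$, fix a grid attaining $\Phi_n$, with empirical margins $p,q$. The first $m$ examples form a simple random subsample. Let $P'$ be their empirical distribution on this grid, with margins $p',q'$. Their table has

$$I=m\,\mathrm{KL}(P'\|p\otimes q)-m\,\mathrm{KL}(p'\|p)-m\,\mathrm{KL}(q'\|q).$$

By Jensen's inequality, the first term has conditional mean at least $(m/n)\Phi_nd/2$. Since $\mathrm{KL}\le\chi^2$, the subtracted terms have conditional means at most $\alpha-1$ and $\beta-1$. Multiplying by $2/d$ proves (6).

Fix $0<\epsilon<1$, and put $m_k=\lceil e^{\sqrt k}\rceil$ and $x_k=\log m_k+(\frac72+2\epsilon)\log\log m_k$. Doob's inequality and Proposition 1 give, for large $k$,

$$P\Big(\sup_{n\ge m_k}E[\Phi_{m_k}\mid\mathcal E_n]>x_k+1\Big)\le E(\Phi_{m_k}-x_k)_+\le Ck^{-1-\epsilon/2}.$$

By the Borel–Cantelli lemma and (6), almost surely, for large $k$ and $m_k\le n\le m_{k+1}$,

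$$\Phi_n\le\frac{m_{k+1}}{m_k}(x_k+5)=x_k+O(1).$$

This completes the proof of Theorem 1. □

## 4. Concluding Remarks

For a fixed quantization, [1] lowers the "$\log n$" term to order $\log\log n$. When all grids are searched, the border instead lies slightly above BIC: at $\log n+\frac32\log\log n$ for weak consistency and at $\log n+\frac72\log\log n$ for strong consistency.

The upper bound covers all grids, so it also protects any heuristic search from false edges. If $Z$ takes finitely many values, applying (2) separately to the examples with each value of $Z$ decides $X\perp\!\!\!\perp Y\mid Z$ with the same borders. We have not treated the critical values $\kappa=3/2$ and $7/2$, or the joint quantization of larger networks.

## Appendix: Proof of Proposition 1

We work with ranks. The data form a uniform random permutation $\sigma$ of $\{1,\dots,n\}$, and rows and columns are intervals of integers. Let $D$ be the power of two with $L\Lambda\le D<2L\Lambda$, so that $(\log D)/D\le C/L$.

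### A.1. A Fixed Grid

**Lemma 2.** *If $m\ge3$ and $y'\le y/m$, then*

$$F(x+x',y+y')\ge\Big(1-\frac{11\log m}m\Big)F(x,y)-(\log m)F(x',y').$$

**Proof.** Put $b=\log m$ and $\theta=\log\max(x/y,1/m)$, so that $yF(e^\theta,1)\le F(x,y)$. First,

$$\theta x-(e^\theta-1)y\ge(1-2b/m)F(x,y).$$

Indeed, the left side equals $F(x,y)$ if $x\ge y/m$. Otherwise it is at least $(1-2b/m)y$, and $F(x,y)\le y$.

Next, use (3) at $-\theta/b$, together with $e^u\le1+u+u^2$ for $u\le1$:

$$\theta x'-(e^\theta-1)y'\ge-bF(x',y')-(e^\theta-1-\theta+\theta^2/b)\,y'.$$

The last bracket is at most $9bF(e^\theta,1)$. This follows because $F(e^\theta,1)=\int_0^\theta ue^u\,du$ is at least $e^\theta-1-\theta$ for $\theta\ge0$, at least $\theta^2/(2e)$ on $[-1,0]$, and at least $1/4$ on $[-b,-1]$. Add the two displays and apply (3). □

**Lemma 3.** *For a fixed grid and $0<\eta\le1/2$,*

$$Ee^{(1-\eta)I}\le\big(C\eta^{-1/2}\log(1/\eta)\big)^d .$$

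**Proof.** Consider first a $2\times2$ table. Let $k_1$ be the entry diagonally opposite a largest entry, let $k_2,k_3$ be the remaining two, and write $\bar k=k+1$. Applying $k!\asymp\bar k^{1/2}(k/e)^k$ to the hypergeometric probability gives

$$P(T)\le Ce^{-I(T)}\Big(\frac1{\bar k_1}+\frac1{\bar k_2}+\frac1{\bar k_3}+\frac{\bar k_1}{\bar k_2\bar k_3}\Big)^{1/2}. \tag{7}$$

The last fraction is at most eight times one of the others, unless $k_2,k_3\le k_1/8$. In that case the expected count of the cell of $k_1$ is at most $81k_1/128$, so $I\ge k_1/25$ by (3). In all cases, therefore,

$$P(T)e^{(1-\eta)I}\le C\sum_{\text{cells}}\Big(\bar k^{-1/2}e^{-\eta(\sqrt k-\sqrt\mu)^2}+\eta^{-1/2}\,\bar k^{-1}e^{-\eta k/50}\Big),$$

where $k$ and $\mu$ are the observed and expected counts of the cell. Any one entry determines the table, and summing over $k\ge0$ gives the claim.

In general we use the classical partition of a table [17]. By the chain rule, $I(T)$ is the sum of the values of $I$ for the $d$ tables with rows $\{i\},\{>i\}$ and columns $\{j\},\{>j\}$. Reveal the entries of $T$ in lexicographic order. Given the earlier entries, each of these $2\times2$ tables has known margins and is hypergeometric, so the bounds multiply. □

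Let $\mathcal A$ be the event that $M_n(\alpha,\beta)\le8\alpha\beta L$ for all $\alpha,\beta\ge2$. Lemma 3 gives $Ee^{M_n(\alpha,\beta)/2}\le n^{\alpha+\beta}C^d\le n^{2\alpha\beta}$, whence $P(\mathcal A^c)\le Cn^{-8}$.

### A.2. Rounding the Cut Points

Let $0=t_0<\dots<t_\alpha=n$ define rows $R_i=(t_{i-1},t_i]$. Let $\rho_i$ be the power of two with $\rho_i\le|R_i|<2\rho_i$. For $0<i<\alpha$, put

$$h_i=\max\{1,\min(\rho_i,\rho_{i+1})/D\},\qquad t_i^0=h_i\lfloor t_i/h_i\rfloor .$$

A *box* is the set of partitions with given $(\rho_i)$ and $(t_i^0)$. Boxes of columns are defined in the same way.

**Lemma 4.** *Let $I_{\max}$ be the maximum of $I$ over the grids in a given pair of boxes. Then $E[e^{I_{\max}};\mathcal A]\le(CL^{1/2}\Lambda)^d$.*

**Proof.** Let $T^0$ be the table of the rounded grid, and put $\xi=I(T^0)$. Take a grid in the pair, with table $T$. If $h_i>1$, put

$$P_i=(t_i^0-\rho_i/4,\,t_i]\subset R_i,\qquad \eta_i=(t_i-t_i^0)/|P_i|\le4/D .$$

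Otherwise, and for $i=0,\alpha$, put $P_i=\emptyset$ and $\eta_i=0$. Averaging over the rearrangements of $\sigma$ within $P_i$ is a conditional expectation, and its $\sigma$-field decreases as $t_i$ increases within the box.

Apply these averages for all cuts on both axes. They turn $T^0$ into the table

$$\bar T_{ij}=\sum_k\omega_i(k)\,\omega'_j(\sigma(k)),\qquad \omega_i=1_{R_i}-\eta_i1_{P_i}+\eta_{i-1}1_{P_{i-1}},$$

where $\omega'_j$ is the analogous weight for columns. The margins are those of $T^0$. By convexity, $\xi^*\ge I(\bar T)$, with $\xi^*$ as in Lemma 1.

To compare $\bar T$ with $T$, define for a nonnegative weight $w$ on $\{1,\dots,n\}^2$

$$F[w]:=F\Big(\sum_kw(k,\sigma(k)),\ \frac1n\sum_{k,l}w(k,l)\Big).$$

For cell $(i,j)$, let $w$ be its indicator, $\bar w=\omega_i\otimes\omega'_j$, and $w^\pm$ the positive and negative parts of $\bar w-w$. Since $t_{i-1}-t_{i-1}^0\le|R_i|/D$, and likewise for columns, the total mass of $w^+$ is at most $3/D$ times that of $w$. Subadditivity and Lemma 2 give

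$$F[\bar w]\ge F[w+w^+]-F[w^-]\ge(1-C/L)F[w]-(\log D)F[w^+]-F[w^-].$$

The weights $w^\pm$ are constant on the cells of the grid refined by the sets $P_i$ and their column analogues. Their sums over $(i,j)$ are at most $8/D$ pointwise. Hence $\sum_{i,j}F[w^\pm]\le(8/D)M_n(2\alpha,2\beta)$.

On $\mathcal A$ we conclude that $I(T)\le\xi^*+Cd$. Since also $I(T)/L\le Cd$, we get $I_{\max}\le(1-1/L)\xi^*+Cd$. Lemma 1 now yields

$$E[e^{I_{\max}};\mathcal A]\le C^dEe^{(1-1/L)\xi}, \tag{8}$$

and Lemma 3 finishes the proof. □

For odd $\alpha$, put $\Delta=L^{4\alpha}$. Call a partition *regular* if its even-numbered rows have size at most $\Delta$ and its odd-numbered rows have size at least $n/\Delta$.

**Lemma 5.** *Let $N(\alpha)$ be the number of boxes with $\alpha$ rows.*

1. *$N(\alpha)\le(CnD/\alpha)^{(\alpha-1)/2}$, and $N(2)\le CLD$.*
2. *If $\alpha$ is even, then $N(\alpha)\le n^{\alpha/2-1}L^{2\alpha}$.*
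3. *If $\alpha=2a+1\le L$, at most $n^aL^{-2\alpha}$ boxes contain an irregular partition.*

**Proof.** There are at most $(2L)^\alpha$ sequences $(\rho_i)$. Given one, choose the $t_i^0$ successively from both ends towards a row with the largest value $\rho_{\max}$. Rounded row $i$ has length at most $3\rho_i$, so there are at most $4^\alpha W$ choices, where

$$W=\frac{\prod_i\rho_i}{\rho_{\max}\prod_ih_i}.$$

Since $\sum_i\max(\rho_i,\rho_{i+1})\le2n$,

$$W\le\prod_{i<\alpha}\frac{\sqrt{\rho_i\rho_{i+1}}}{h_i}\exp\Big(1-\frac{(\alpha-1)\max(\rho_i,\rho_{i+1})}{2n}\Big).$$

The sum of one factor over all pairs of powers of two is at most

$$C\sum_\rho\min(\sqrt\rho,D/\sqrt\rho)\sum_{\rho'}\sqrt{\rho'}\,e^{-(\alpha-1)\rho'/(2n)}\le C\sqrt{nD/\alpha}.$$

This proves the first bound. For $\alpha=2$ there are only $O(L)$ sequences, and $W\le D$.

For parts 2 and 3, use $\rho_i\rho_{i+1}/h_i\le D\rho_{\max}$. If $\alpha$ is even, pairing adjacent rows gives $W\le D(nD)^{\alpha/2-1}$.

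Let $\alpha=2a+1$. If an odd row is shorter than $n/\Delta$, pair off the other rows. As $\rho_{\max}\ge n/(2\alpha)$, we get $W\le2\alpha(nD)^a/\Delta$. If an even row $j$ is longer than $\Delta$, use

$$\rho_{j-1}\rho_j\rho_{j+1}/(h_{j-1}h_j)\le D^2\rho_{\max}^2/\rho_j$$

and pair off the rest, to get $W\le2D(nD)^a/\Delta$. Multiplying these bounds by $(8L)^\alpha$ gives the claims. □

### A.3. A Single Row

Let $U_i$ be the $Y$-value of the example whose $X$-rank is $i$. The $U_i$ are independent and uniform, and we extend the sequence beyond $n$ by further such variables. For a finite set $S$, let $k(s)=\#\{i\in S:U_i\le s\}$, and define

$$\psi_S(s)=|S|\,\mathrm{kl}\big(k(s)/|S|,\,s\big),\qquad B_v(S)=\sup_{v\le\operatorname{logit}s<v+1}\psi_S(s)\quad(v\in\mathbb Z).$$

This localizes the statistic of Berk and Jones [18]. The use of reverse martingales on logit intervals below follows Dümbgen and Wellner [19].

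**Lemma 6.** *For $|S|=\ell$ and $x\ge1$,*

$$P(B_v(S)>x)\le Cx^2e^{-x},\qquad \sum_vP(B_v(S)>x)\le C\big(\sqrt\ell+\ell/\sqrt x\big)e^{-x}.$$

**Proof.** For the first bound we may take $x$ large. Split the logit interval into $m=\lceil x^2\rceil$ equal pieces. In a piece starting at $s_0$, we have $s-s_0\le Cs(1-s)/m$. Let $\mathcal F_s$ be generated by $k(s')$, $s'\ge s$. Then $E[k(s_0)\mid\mathcal F_s]=(1-\eta)k$, where $k=k(s)$ and $\eta=1-s_0/s$. By Jensen's inequality and Lemma 2,

$$\begin{aligned}E[\psi_S(s_0)\mid\mathcal F_s]&\ge(1-\eta)F(k,\ell s)+F\big(\ell-k+\eta k,\ \ell(1-s)+\eta\ell s\big)\\&\ge\Big(1-\frac{C\log m}m\Big)\psi_S(s).\end{aligned}$$

Chernoff's bound gives $P(\psi_S(s_0)>y)\le2e^{-y}$. By Lemma 1 and right continuity, each piece contributes at most $Ce^{-x}$.

For the second bound, symmetry lets us consider only points with $k(s)>\ell s$. For $1\le k\le\ell$, the function $f_k(s)=\ell\,\mathrm{kl}(k/\ell,s)$ decreases on $(0,k/\ell]$. Denote its inverse by $s_k$. Where $f_k\ge1$, the inequality $f_k\le k\log(k/(\ell s))$ gives $\ell s\le ke^{-1/k}$. There the derivative of $f_k$ with respect to $\operatorname{logit}s$, which is $\ell s-k$, is at most $-1/2$.

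If $k(s)=k$ and $\psi_S(s)>x$, then $U_{(k)}\le s<s_k(x)$, where $U_{(k)}$ is the $k$-th order statistic in $S$. Such points $s$ meet at most $2+2(f_k(U_{(k)})-x)$ unit logit intervals. It is therefore enough to show that, for $z\ge x$,

$$\sum_kP\big(U_{(k)}\le s_k(z)\big)\le C\big(\sqrt\ell+\ell/\sqrt x\big)e^{-z}.$$

The term $k=\ell$ equals $e^{-z}$. For $k<\ell$, put $\tau^2=k(\ell-k)/\ell$ and $\theta=\operatorname{logit}(k/\ell)-\operatorname{logit}s_k(z)$. The probability is a binomial tail. Its first term is at most $e^{-z}/\tau$ by Stirling's formula, and successive terms have ratio at most $e^{-\theta}$.

If $\zeta$ is a centered Bernoulli$(k/\ell)$ variable, then $z=\ell\log Ee^{-\theta\zeta}$, which is at most $\tau^2\theta^2$ when $\theta\le1$. Hence $(1-e^{-\theta})^{-1}\le2+\tau/\sqrt x$, and the tail is at most $(2/\tau+1/\sqrt x)e^{-z}$. Summing over $k$ completes the proof. □

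For an interval $S=(t,t']\subset(0,n]$, let $\rho$ be the power of two with $\rho\le|S|<2\rho$, and let $h=\max(1,\rho/D)$. The *envelope* of $S$ is

$$K=\big(h\lfloor t/h\rfloor,\ h\lceil t'/h\rceil\big].$$

A *class* consists of the intervals with the same $\rho$ and $K$. Given $\rho$ and one end of $K$, there are at most $4\rho/h$ classes. In total there are at most $CnD^2/\rho$ classes for each $\rho$. Let $\Psi_v$ be the maximum of $B_v(S)$ over a class. It depends only on $(U_i)_{i\in K}$.

**Lemma 7.** *For $\Lambda\le x\le2L$, both bounds of Lemma 6 hold for $\Psi_v$, with $\rho$ in place of $\ell$.*

**Proof.** We have $|K\setminus S|\le2|S|/D$. Jensen's inequality and Lemma 2, applied with $x'=y'$, give

$$E[B_v(K)\mid(U_i)_{i\in S}]\ge(1-C/L)B_v(S).$$

This conditional expectation is the composition of those given $(U_i)_{i>t}$ and $(U_i)_{i\le t'}$. By Lemma 1, $P(\Psi_v>x)\le16E(B_v(K)-x+C)_+^2$. Now integrate the bounds of Lemma 6. □

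### A.4. Summing over All Grids

Let $\mathcal G$ be the event that $\mathcal A$ holds, that $M_n(2,2)\le10\Lambda$, and that the following hold, also with $X$ and $Y$ interchanged:

- (G1) $|\operatorname{logit}U_i|\le3L$ for all $i\le n$.
- (G2) $B_v(S)\le\log(2n/|S|)+11\Lambda$ for all intervals $S\subset(0,n]$ and all $|v|\le4L$.
- (G3) No two indices $i<j\le n$ with $j-i\le n^{1/10}$ have both $U_i$ and $U_j$ outside $[n^{-2/3},1-n^{-2/3}]$.

Condition (G2) is a multiscale bound of the kind introduced in [20]. By the first bound of Lemma 7 with $x=\log(n/\rho)+11\Lambda$, it fails with probability at most $CL^4D^2L^{-11}$. Conditions (G1) and (G3) fail with probability $O(n^{-1/5})$. Lemmas 4 and 5 give $E[e^{M_n(2,2)};\mathcal A]\le L^5$. Altogether, $P(\mathcal G^c)\le L^{-4}$.

We claim that, for all $2\le\alpha,\beta\le n$,

$$E[e^{M_n(\alpha,\beta)};\mathcal G]\le\big(nL^{3/2}\Lambda^C\big)^{d/2}. \tag{9}$$

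Assume $\alpha\ge\beta$. By Lemma 4, the left side is at most $N(\alpha)N(\beta)(CL^{1/2}\Lambda)^d$. With Lemma 5, this settles the first three of five cases.

**Case 1: $\beta\ge3$ and $\alpha\ge4$.** Here $\alpha+\beta-2\le5d/6$, so the bound is at most $n^{d/2}$.

**Case 2: $\beta=2$ and $\alpha\ge\sqrt L/\Lambda$.** Here $N(\alpha)\le(CnL^{1/2}\Lambda^2)^{d/2}$ and $N(2)\le2^d$, which gives (9).

**Case 3: $\beta=2$ and $\alpha<\sqrt L/\Lambda$ is even.** Since $N(2)(CL^{1/2}\Lambda)^d\le L^{2\alpha}$, the bound is at most $n^{(d-1)/2}L^{4\alpha}\le n^{d/2}$.

**Case 4: $\beta=2$ and $\alpha=2a+1<\sqrt L/\Lambda$.** By Lemma 5(3), irregular row partitions contribute at most $n^a$ to (9). The maximum over grids with $I<aL$ also contributes at most $n^a$. Consider, on $\mathcal G$, a grid with regular rows and $I\ge aL$. Note that $\Delta\le e^{4\sqrt L}$.

Let $s$ be the largest $U_i$ in the first column, and let $v=\lfloor\operatorname{logit}s\rfloor$. Then $|v|\le4L$, and

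$$I=\sum_i\psi_{R_i}(s)-\psi_{(0,n]}(s)\le\sum_i\psi_{R_i}(s).$$

By (G2), each even row contributes at most $L+12\Lambda$, and each odd row at most $\log\Delta+12\Lambda$. Hence every even row has

$$\psi_{R_i}(s)\ge L-12\alpha\Lambda-4\alpha^2\Lambda\ge L/2 .$$

Remove the envelopes of the even rows from $(0,n]$, leaving intervals $J_0,\dots,J_a$. Each such $J$ is an odd row $R$ with at most $2\Delta$ indices deleted. We show that the deletions hardly matter.

Let $q$ be the proportion of $i\in R$ with $U_i\le s$. Put $\lambda_i=\log(q/s)$ if $U_i\le s$, and $\lambda_i=\log\frac{1-q}{1-s}$ otherwise. Then $\psi_R(s)=\sum_R\lambda_i$ and $\psi_J(s)\ge\sum_J\lambda_i$. Take a deleted index with $U_i\le s$, the other case being symmetric. We must have $s\ge n^{-2/3}$. Otherwise, by (G3), the neighboring even row would contain no value at most $s$, and would have $\psi\le1$. By (3) and (G2),

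$$\lambda_i\le2\big(\sqrt{q/s}-1\big)\le2\sqrt{2L\Delta n^{-1/3}}.$$

So all deleted indices together contribute at most $1$.

Let $\Psi_v^{(j)}$ belong to the class of the $j$-th even row, and put $\gamma=1/\Lambda$. Since $I\le(1+\gamma)I-\gamma aL$,

$$e^I\le e^2\prod_{j=1}^ae^{\Psi_v^{(j)}+\gamma(\Psi_v^{(j)}-L)}\prod_{j=0}^ae^{(1+\gamma)B_v(J_j)} .$$

We may attach to these factors the indicators of

$$L/2\le\Psi_v^{(j)}\le L+12\Lambda,\qquad B_v(J_j)\le\log(2n/|J_j|)+11\Lambda .$$

For fixed classes and fixed $v$, the factors are independent. By Lemma 6, the factor of an interval $J$ has mean at most $C\Lambda^3\sqrt{n/|J|}$, uniformly in $v$. By Lemma 7, the means of the factor of a class, summed over $|v|\le4L$, total at most $C\Lambda\,p(\rho)$, where

$$p(\rho)=\min\{\sqrt\rho+\rho/\sqrt L,\ L^3\}.$$

The sum over $v$ of a product is at most the product of the sums.

It remains to sum over the classes. Choose the index of a longest $J_j$. Its length is at least $n/(2\alpha)$, so this choice and the factor of $J_j$ cost at most $\Lambda^{Ca}$. Then choose the classes successively from both ends towards $J_j$.

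Given $\rho$, the gap $J$ before the next envelope has its length in a progression of step $h$ within $[h,n]$. Therefore $\sum\sqrt{n/|J|}\le2n/h$, and each of the $a$ steps costs at most

$$C\Lambda^4n\sum_\rho\frac{\rho\,p(\rho)}{h^2}\le C\Lambda^4nD^2\Big(L^{-1/2}+\sum_{\rho>D}\min\{L^{-1/2},L^3/\rho\}\Big)\le nL^{3/2}\Lambda^C,$$

where $\rho$ runs over powers of two. As $d=2a$, this proves (9).

**Case 5: $\alpha=\beta=3$.** Now $\Delta=L^{12}$. Grids that are irregular on some axis contribute at most $2nL^{-6}N(3)(CL^{1/2}\Lambda)^4\le n^2$. For the remaining grids we sharpen Lemma 4.

Take such a grid, with table $T$, and let $\tilde T$ be the $2\times2$ table given by its first cut on each axis. The expected counts of $\tilde T$ are at least $n/\Delta^2$, and $I(\tilde T)\le10\Lambda$ on $\mathcal G$. By (3), every table within $C\Delta$ of $\tilde T$ has ratios of observed to expected counts equal to $1+O(n^{-1/3})$. The partial derivatives of $I$ are the logarithms of these ratios, so every such table has $I\le11\Lambda$.

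The rearrangements in the proof of Lemma 4 preserve $T$. Under each of them, the table $T^{\mathrm{cor}}$ formed by the four corners of $T^0$ therefore stays within $C\Delta$ of $\tilde T$. Thus (8), restricted to regular grids and to $\mathcal G$, holds with

$$\xi=I(T^0)\,1\{I(T^{\mathrm{cor}})\le11\Lambda\}.$$

Split $I(T^0)$ into four terms as in Lemma 3, listing the middle row and middle column first. Their successive factors in $Ee^{(1-1/L)\xi}$ are bounded as follows.

- The central cell has expected count at most $4\Delta^2/n$. If its count is $k$, the first term is at least $kL/2$. By (7), its factor is at most $C\sum_k\sqrt{k+1}\,e^{-k/2}\le C$.
- The second and third terms each give at most $CL^{1/2}\Lambda$.
- The fourth term is $I(T^{\mathrm{cor}})$. The indicator and Lemma 3 with $\eta=1/\Lambda$ bound its factor by $C\Lambda$.

Outcomes with indicator zero add at most $1$. The total over all pairs of boxes is at most $N(3)^2L\Lambda^C\le n^2L^3\Lambda^C$, which proves (9).

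Finally, let $z=\log(nL^{3/2}\Lambda^C)$, with $C$ as in (9). On $\mathcal G$ we have $2M_n(2,2)\le20\Lambda<z$. At most $d$ pairs $(\alpha,\beta)$ share a value of $d$, so for $y\ge1$,

$$P(\Phi_n>z+y,\ \mathcal G)\le\sum_{d\ge2}d\,e^{-yd/2}\le Ce^{-y}.$$

Moreover, $\Phi_n\le64L$ on $\mathcal A$, and $\Phi_n\le2nL$ always. Hence $E[\Phi_n;\mathcal G^c]\le CL^{-3}$. Integrating the tail bound proves Proposition 1. □
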